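# Theorems on Zero Patterns: The Noise Sensitivity of Unique NMF

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nonnegative matrix factorization (NMF) is unique, the least-squares factors of noisy data converge to the true factors as the noise vanishes. We determine how fast. The worst-case error at noise level $\delta$ behaves like $\delta^{1/\kappa}$, and the possible values of $\kappa$ are exactly 1, 2, and the rational numbers from 3 upward. Slow convergence needs no coincidence among the entries. For each such $\kappa=p/q$ in lowest terms, we construct zero patterns for the two factors such that *every* choice of positive values gives a unique NMF with this $\kappa$. The inner dimension is $O(\sqrt{\log 2p})$, which is optimal up to a constant factor among factorizations whose inner dimension equals the rank. Without the rank assumption, $\kappa$ is still bounded in terms of the inner dimension alone.

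## 1. Introduction

Spectra, images, and word counts are often split into additive parts by NMF [1]. The observed matrix is modelled as

$$V\approx R=WH,\qquad W\in\mathbb R_+^{n\times r},\quad H\in\mathbb R_+^{r\times m}.\tag{1}$$

If the parts are to have a physical meaning, $R$ must determine them, and a little noise must not move them much.

Conditions for uniqueness were given by Donoho and Stodden [2] and by Laurberg et al. [3]. The latter also proved that uniqueness makes the least-squares estimate converge as the noise vanishes. Their proof uses compactness and gives no rate. Their uniqueness conditions are largely about where the zeros of $W$ and $H$ lie, which suggests a question. *If the positions of the zeros alone guarantee uniqueness, how slowly can the estimate converge?*

Rates have been obtained under stronger assumptions than uniqueness. These include separability [4, 5], a quantitative uniqueness condition for archetypal analysis [6], and, for minimum-volume NMF, an expanded form [7] of the sufficiently scattered condition [8]. Krone and Kubjas [9] introduced infinitesimal rigidity for NMF and exhibited a unique NMF that lacks it. Shitov [10] showed that NMF with specially chosen entries can encode polynomial systems.

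Rigidity theory suggests that slow rates should be accidents. A generic rigid bar framework is infinitesimally rigid [11], so the higher rigidity orders of [12] occur only in special positions. For specially constructed spherical codes, the growth exponents have been shown to be 1, 2, and the rationals from 3 upward [13, Theorem 9.4].

We show that the same numbers are the orders of unique NMFs. Our main result is that in NMF they are not accidents: each of them can be forced by a zero pattern, for all values of the nonzero entries. In particular, there is no analogue for NMF of the generic theorem of [11].

Section 2 defines the order, and Section 3 restricts its values. Section 4 gives conditions for order one. The zero patterns are constructed in Section 5, and Section 6 shows that their inner dimension is optimal in the full-rank case. Sections 7 and 8 contain a discussion and a conclusion. Four technical lemmas are proved in the Appendix.

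## 2. Fundamentals

The norm $\|\cdot\|$ is the Frobenius norm, and matrix inequalities are entrywise. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Constants in local estimates may depend on $W$ and $H$.

The NMF $R=WH$ is *unique* if every NMF of $R$ with inner dimension $r$ has the form $(WS,S^{-1}H)$, where $S$ is a positively scaled permutation matrix. As in [3], the estimation error is

$$J(W',H')=\inf_S\big(\|W-W'S\|+\|H-S^{-1}H'\|\big).$$

Let $E(\delta)$ be the supremum of $J(W',H')$ over all $V\ge0$ with $\|V-R\|\le\delta$ and all nonnegative minimizers $(W',H')$ of $\|V-W'H'\|$.

We use two results about a unique NMF. First, $E(\delta)\to0$ as $\delta\to0$ [3, Theorem 6]. Second, the factors are *boundary close* [3, Theorem 3]: for all $i\ne j$, some row $w$ of $W$ has $w_j=0<w_i$, and so does some column of $H$.

**Definition 1.** A unique NMF has *order* $\kappa$ if $E(\delta)\asymp\delta^{1/\kappa}$ as $\delta\to0$.

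The $r$ rank-one terms of a unique NMF are nonzero, since one factor of a zero term could be changed freely. They are also distinct, since equal terms could be merged. Fix one positive entry in each column of $W$, and call $(W',H')$ *normalized* if $W'$ agrees with $W$ in these entries.

Put $z=(W'-W,H'-H)$. Near $z=0$, the normalized nonnegative pairs form a polyhedral cone $\mathcal K$. Their residual is

$$F(z)=W'H'-R=L(z)+B(z),$$

where $L$ is linear and $B(z)=(W'-W)(H'-H)$.

**Lemma 1.** *Let the NMF be unique.*

*(a) $J(W',H')\asymp\|z\|$ for small $z\in\mathcal K$.*

*(b) The NMF has a rational order $\kappa\ge1$. The estimate $\|z\|^\gamma=O(\|F(z)\|)$ holds for small $z\in\mathcal K$ if and only if $\gamma\ge\kappa$.*

**Definition 2.** A *system* is a finite list of inequalities $g(z)\ge0$ that hold at $z=0$, where each $g$ is a rational function regular at $0$. An equation counts as two inequalities. The *violation* $v(z)$ is the maximum of $0$ and the numbers $-g(z)$. The *order* of the system is the infimum of the $\gamma\ge1$ for which $\|z\|^\gamma=O(v(z))$ near $0$.

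**Lemma 2 (elimination).** *Consider two systems with violations $v(z)$ and $\hat v(z,y)$. Suppose that a smooth map $g$ with $g(0)=0$ satisfies, near $0$,*

$$\hat v(z,g(z))=O(v(z)),\qquad v(z)+\|y-g(z)\|=O(\hat v(z,y)).$$

*Then the two systems have the same order.*

*Proof.* We have $\|(z,y)\|=O(\|z\|+\hat v)$. Hence $\|z\|^\gamma=O(v)$ implies $\|(z,y)\|^\gamma=O(\hat v)$. For the converse, take $y=g(z)$. ∎

In particular, unknowns that the equations express as polynomials in the remaining unknowns can be substituted away.

**Lemma 3.** *Let the NMF be unique with $r=\operatorname{rank}R$. Its order $\kappa$ equals the order of the system*

$$W(I+A)\ge0,\qquad (I+A)^{-1}H\ge0,\tag{2}$$

*in an unknown matrix $A$ with zero diagonal. If $r\ge2$ and $\rho>0$ is small, then*

$$\max\{\|A\|:\ \|A\|\le\rho,\ v(A)\le\delta\}\asymp\delta^{1/\kappa}.$$

*If $A$ and $\eta$ are small, every nonnegative pair within $\eta$ of $(W(I+A),(I+A)^{-1}H)$ has $J+\eta\asymp\|A\|+\eta$.*

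## 3. The Possible Orders

**Theorem 1.** *The order of a unique NMF is 1, 2, or a rational number not less than 3.*

*Proof.* Suppose $\kappa>1$. By Lemma 1, some nonzero sequence $z_\nu\to0$ in $\mathcal K$ has $F(z_\nu)=o(\|z_\nu\|)$. A limit point $a$ of $z_\nu/\|z_\nu\|$ lies in $\mathcal K$ and has $L(a)=0$. Then $F(ta)=O(t^2)$, so $\kappa\ge2$.

Suppose $\kappa>2$. The sequence can now be chosen with $F(z_\nu)=o(\|z_\nu\|^2)$. Along a subsequence, $L(z_\nu/\|z_\nu\|^2)\to-B(a)$. The cone $L(\mathcal K)$ is polyhedral and therefore closed, so $L(b)=-B(a)$ for some $b\in\mathcal K$. Then $F(ta+t^2b)=O(t^3)$, so $\kappa\ge3$. ∎

The worst case does not need elaborate noise. It is reached by the perturbation in [3, Example 5], which adds a constant to every entry of both factors.

**Corollary 1.** *Let a unique NMF with $r=\operatorname{rank}R$ have order $\kappa>1$. Add a small $\eta>0$ to every entry of $W$ and $H$, giving $\tilde W$ and $\tilde H$. Then $\tilde W\tilde H$ has an exact NMF with $J\asymp\eta^{1/\kappa}$.*

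*Proof.* By Lemma 3, choose $A$ with $v(A)\le\eta/2$ and $\|A\|\asymp\eta^{1/\kappa}$. All entries of $\tilde W(I+A)$ and $(I+A)^{-1}\tilde H$ are at least $\eta/2-O(\eta\|A\|)>0$. Now apply the last statement of Lemma 3. ∎

## 4. Conditions for Order One

**Definition 3** (see [9]). A *first-order motion* is a matrix $A$ with zero diagonal such that $WA\ge0$ at the zeros of $W$ and $AH\le0$ at the zeros of $H$.

The NMF is called infinitesimally rigid if $A=0$ is the only first-order motion.

**Theorem 2.** *A unique NMF with $r=\operatorname{rank}R$ has order one if and only if it is infinitesimally rigid. This holds in each of the following cases.*

*(a) $H$ is sufficiently spread [3], that is, its columns include a positive multiple of every unit vector.*

*(b) Every vector $x$ with $Wx\ge0$ or $H^Tx\ge0$ has $\sum_ix_i\ge\|x\|$, as under the sufficiently scattered condition on both factors [8].*

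*(c) $r\le3$.*

*Proof.* The violation of (2) is $v_0(A)+O(\|A\|^2)$. Here $v_0$ is continuous, positively homogeneous, and zero exactly on the first-order motions. This proves the equivalence.

Let $A\ne0$ be a first-order motion. Since the factors are boundary close, each nonzero column of $A$ has a positive entry, and each nonzero row has a negative entry.

(a) The unit columns of $H$ give $A\le0$, a contradiction.

(b) Apply the assumption to the columns of $I+tA$ and the rows of $I-tA$ for small $t>0$. Each nonzero column of $A$ then has a positive sum, and each nonzero row has a negative sum. This is impossible.

(c) For $r\le2$ the sign conditions are contradictory. For $r=3$, relabel so that $A_{12}>0$. The sign conditions give, in turn,

$$A_{13}<0,\quad A_{23}>0,\quad A_{21}<0,\quad A_{31}>0,\quad A_{32}<0.$$

Thus $A_{il}A_{lj}>0$ whenever $\{i,j,l\}=\{1,2,3\}$. For $Q=I+tA$ and $i\ne j$,

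$$(\det Q)(Q^{-1})_{ij}=-tA_{ij}+t^2A_{il}A_{lj}\ge-tA_{ij}.$$

Hence $WQ\ge0$ and $Q^{-1}H\ge0$ for small $t>0$, contradicting uniqueness. ∎

For strictly positive $R$, the rigidity in case (c) goes back to [14]; see [9, Example 3.2]. Case (c) does not extend to rank four.

**Example 1.** Let

$$M(a,b,c)=\begin{bmatrix}0&a&b&c\\a&0&c&b\\b&c&0&a\\c&b&a&0\end{bmatrix},\qquad W=\begin{bmatrix}M(1,3,2)\\M(3,1,2)\end{bmatrix},\qquad H=W^T.$$

These factors have rank four. Adding the inequalities of Definition 3 shows that the entry sum of $A$ is both nonnegative and nonpositive. All the inequalities are therefore equalities, and the first-order motions are the multiples of $M(1,1,-2)$.

The sixteen entries in (2) at the zeros of $W$ and $H$ sum to

$$4(\mathbf 1^TA^2\mathbf 1-\operatorname{tr}A^2)+O(\|A\|^3).$$

The quadratic term equals $-4\|A\|^2$ on first-order motions. Hence no nonzero sequence $A\to0$ has $v(A)=o(\|A\|^2)$, and (2) has order two. A locally unique full-rank NMF can be made unique by adding strictly positive rows to $W$ and columns to $H$ [9, Corollary 4.7]. Doing so does not change (2) near $0$, so we obtain a unique NMF of order two.

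## 5. Zero Patterns That Force an Order

Example 1 uses relations among the values, such as $1+3=2+2$. We now show that such relations are unnecessary. A matrix has a given *zero pattern* if it vanishes in the specified positions and is strictly positive in all others.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\kappa=p/q$, in lowest terms, be 1, 2, or at least 3, and let $r\ge C\sqrt{\log 2p}$. Then there are zero patterns for an $n\times r$ and an $r\times m$ matrix, with $n,m=O(r^2)$, such that for every pair $(W,H)$ with these patterns, $WH$ is a unique NMF of rank $r$ and order $\kappa$.*

We may, for instance, take all nonzero entries equal to one, or draw them from any distribution on the positive reals.

The construction first makes the change of basis triangular. It then uses zeros of $R$ to turn selected inequalities into equations. Finally, it encodes a computation whose outcome does not depend on the coefficients.

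**Definition 4.** A *design* of size $d$ with $\ell$ levels consists of the following.

1. A partially ordered set of $d$ elements, divided into levels $1,\dots,\ell$ so that $i\prec j$ implies that $i$ has a lower level than $j$.
2. Zero patterns for $W$ and $H$, with this set as inner index. For each $i$, there must be a *principal* row of $W$ with support $\{j:j\succeq i\}$ and a principal column of $H$ with support $\{j:j\preceq i\}$.
3. A set of *marked* zeros in the patterns.

Given positive values, the system of the design has unknowns $U_{ij}$ for $i\prec j$, and the other entries of $U$ are zero. With $Q=I+U$ and $P=Q^{-1}$, the system is

$$WQ\ge0,\qquad PH\ge0,\qquad\text{with equality at the marked zeros.}$$

The design *forces* $\kappa$ if, for all positive values, $U=0$ is the only real solution and the system has order $\kappa$.

We repeatedly use the following observation. If a row $w$ and a column $h$ have disjoint supports, then

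$$\sum_i(wQ)_i(Ph)_i=wh=0.\tag{3}$$

At a solution, every term is nonnegative and hence zero. Near $Q=I$, every term is at least $-O(v)$ and hence is $O(v)$. The same holds for (2).

**Lemma 4.** *If a design of size $d$ without marks forces $\kappa$, then every pair with its patterns is a unique NMF of rank $d$ and order $\kappa$.*

*Proof.* Let $\mathcal A$ be the algebra of matrices whose $(i,j)$ entry vanishes unless $i\preceq j$. The principal rows and columns form matrices $W_0,H_0\in\mathcal A$ with positive diagonals. Hence $R$ has rank $d$, and every NMF is $(W',H')=(WQ,Q^{-1}H)$ for some $Q$.

Each diagonal entry of $W_0H_0$ receives a positive contribution from some component of $(W',H')$. No component contributes to two of them, since the entries $(i,j)$ and $(j,i)$ would then both be positive. After relabelling, $W_0'$ and $H_0'$ therefore have positive diagonals. If $(W_0')_{ij}>0$, then $(W_0H_0)_{ij}>0$, so $i\preceq j$. Thus $Q=W_0^{-1}W_0'$ lies in $\mathcal A$ and has a positive diagonal. After scaling it solves the system of the design, so $Q=I$.

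For the order, consider (2) near $0$. If $i\not\preceq j$, the $i$th principal row and the $j$th principal column have disjoint supports. By (3), $(W_0(I+A))_{ij}=O(v)$. Hence $I+A$ is within $O(v)$ of $\mathcal A$, and Lemmas 2 and 3 apply. ∎

**Lemma 5 (removal of marks).** *If a design of size $d$ with three levels forces $\kappa$, then so does a design of size $4d+7$ without marks. Only $O(d)$ rows and columns are added.*

Marked designs can impose conditions on a matrix product, although we have no control over the coefficients.

**Definition 5.** A *scheme* has two matrices of unknowns $X,Y\ge0$ and conditions of three types.

1. A specified entry of $Y$ is zero.
2. A *link*: $X_{il}=cY_{l'j}$ for two specified entries.
3. An inequality $b\le ca$ or $b\le0$, where $a$ and $b$ are entries in the same row of $[X,\ XY]$.

Each condition has its own positive constant $c$. The scheme *forces* $\kappa$ if, for all choices of these constants, zero is the only solution and the order is $\kappa$.

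**Lemma 6.** *Suppose that a scheme forces $\kappa$, and that $X$ and $Y$ have at most $\Delta$ rows and columns. Suppose also that each row of $X$ takes part in at most $\Delta$ conditions of types 2 and 3, and each column of $Y$ in at most $\Delta$ links. Then a three-level design of size at most $9\Delta$, with $O(\Delta^2)$ rows and columns, forces $\kappa$.*

**Example 2.** Let $X$ and $Y$ be scalars with $X=cY$ and $XY\le0$. This scheme forces order two. In the resulting NMF, a row of $W$ and a column of $H$ have disjoint supports and a common zero. The two copies of that zero can grow together to size $t$, while $R$ changes only by $O(t^2)$.

For higher orders we use repeated squaring, a standard source of poor error bounds (see [15]). One product of matrices of size $O(k)$ will carry out $k^2$ steps. The arrangement along diagonals is modelled on Strassen's degeneration of matrix multiplication into independent products [16].

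*Proof of Theorem 3.* Diagonal patterns give order one, and Example 2 with Lemmas 4–6 gives order two. The inner dimension can always be increased by adding a diagonal block to an unmarked design. It remains to find a scheme with $\Delta=O(\sqrt{\log p})$ for $p/q\ge3$.

*Step 1: the scheme.* Let $k=\lceil\sqrt{2\log_2p}\,\rceil$ and $N=k^2$. Using binary expansions, choose sequences

$$1=e_0\le\dots\le e_N=q,\qquad 1=e_0'\le\dots\le e_N'=p-2q,$$

in which each step *repeats*, *adds one to*, or *doubles* the previous term.

We label the entries of $X$ and $Y$ by names $t$, $x_0,\dots,x_N$, and $x_0',\dots,x_N'$, where $x_0'$ is the same name as $x_0$. Indices start at zero. The matrix $X$ has the $k$ rows

$$(x_{ik},x_{ik+1},\dots,x_{ik+k},t),\qquad0\le i<k,$$

and $k$ corresponding rows for $x'$. The matrix

$$Y=[Y_1,\ Y_2,\ tI,\ x_0I]$$

has $k+2$ rows. The block $Y_1$ has $2k-1$ columns. It has $x_{ik+a}$ in position $(a,a+i)$ for $0\le a,i<k$, and zeros elsewhere. The block $Y_2$ is built in the same way from $x'$.

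Join the copies of each name by a tree of links, each link joining a copy in $X$ to a copy in $Y$. After elimination, each nonzero entry is a positive multiple of one nonnegative unknown. We suppress these multiples, and write $\lesssim$ for an inequality with an arbitrary fixed positive constant.

For $s=ik+b$ with $0\le i,b<k$, the $(i,i+b)$ entry of $XY_1$ is

$$\pi_s=\sum_a x_{ik+a}\,x_{(i+b-a)k+a},$$

summed over $0\le a<k$ with $0\le i+b-a<k$. The term $a=b$ is $x_s^2$. Comparing indices for $a<b$ and for $a>b$ shows that

$$\pi_s=x_s^2+\text{terms }x_\sigma x_\tau\text{ with }\sigma<s<\tau,\tag{4}$$

with positive coefficients throughout.

Let $f_s$ be $tx_s$, $x_0x_s$, or $\pi_s$, according as the step from $e_s$ to $e_{s+1}$ repeats, adds one, or doubles. Define $f_s'$ likewise from $x'$ and $e'$. Impose

$$x_s\lesssim t,\qquad x_s'\lesssim t\qquad(0\le s\le N),\tag{5}$$

$$tx_{s+1}\lesssim f_s\quad(0\le s<N),\qquad t^2\lesssim x_N,\tag{6}$$

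$$f_s'\lesssim tx_{s+1}'\quad(0\le s<N),\qquad tx_N'\le0.\tag{7}$$

Each condition involves a single row of $[X,\ XY]$. Lemma 6 applies with $\Delta=6k+9$.

*Step 2: zero is the only solution.* If $t=0$, then (5) makes every unknown zero. Suppose $t>0$.

If $x_0>0$, then (4) and (7) make every $x_s'$ positive, contradicting $tx_N'\le0$. If $x_0=0$, note that every term of $f_s$ has a factor $x_\sigma$ with $\sigma\le s$. Induction in (6) gives $x_N=0$, contradicting $t^2\lesssim x_N$.

*Step 3: the order is at least $p/q$.* For small $u>0$, take

$$t=cu^q,\qquad x_s=c_s\,tu^{e_s},\qquad x_s'=c_s'\,tu^{e_s'},\qquad c_0=c_0'=1.$$

Choose $c_1,\dots,c_N$ and then $c$ successively small enough for (6) to hold. Choose $c_1',\dots,c_N'$ successively large enough for the first part of (7) to hold for small $u$. This is possible because, at a doubling step, every cross term in (4) is $O(t^2u^{e_{s+1}'+1})$.

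Condition (5) holds for small $u$. The only violation is $tx_N'\asymp u^p$, while the vector of unknowns has norm $\asymp u^q$.

*Step 4: the order is at most $p/q$.* Let $z$ be a small nonzero vector of unknowns with violation $v$. Taking positive parts changes $z$ and $v$ by $O(v)$, so assume $z\ge0$. By (5), $\|z\|=O(t+v)$. It suffices to prove $t^{p/q}=O(v)$.

This is immediate if $v\ge t^3$. Otherwise put

$$\varepsilon=v/t^2<1,\qquad \xi_s=x_s/t,\qquad \xi_s'=x_s'/t,\qquad u=\xi_0.$$

These ratios are bounded by (5). All terms in (4) are nonnegative, so induction in (7) gives $u^{e_s'}=O(\xi_s'+\varepsilon)$. Since $\xi_N'=O(\varepsilon)$, we get $u=O(\theta)$, where $\theta=\varepsilon^{1/(p-2q)}$. Also $\varepsilon\le\theta^q$, because $p-2q\ge q$.

We claim that, for $\nu=0,1,\dots,q$,

$$\xi_s=O\big(\theta^{\min(e_s,\nu)}\big)\quad\text{for all }s.\tag{8}$$

The case $\nu=0$ is boundedness. To pass from $\nu$ to $\nu+1$, use induction on $s$, starting from $\xi_0=O(\theta)$. By (6),

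$$\xi_{s+1}=O(f_s/t^2+\theta^q).$$

Whichever of $\xi_s$, $u\xi_s$, and $\xi_s^2$ occurs in $f_s/t^2$ has the required bound by the induction on $s$. In a cross term $\xi_\sigma\xi_\tau$, that induction gives $\xi_\sigma=O(\theta)$. The case $\nu$ of (8) gives $\xi_\tau=O(\theta^{\min(e_{s+1},\nu)})$, since $\tau\ge s+1$. Their product has the required bound, and (8) follows.

Thus $\xi_N=O(\theta^q)$, and the last condition in (6) gives $t=O(\theta^q)$. Therefore $t^{p/q-2}=O(\varepsilon)=O(v/t^2)$, as required.

Lemmas 4–6 now give patterns with inner dimension $O(k)$ and with $O(k^2)$ rows and columns. ∎

## 6. Order and Inner Dimension

We use the following form of quantifier elimination [17, Theorem 14.16]. Suppose a semialgebraic set in $\mathbb R^{2+N}$ is described by polynomials of degree at most $D\ge2$. Then its projection to $\mathbb R^2$ is described by polynomials of degree $D^{O(N)}$, regardless of the number of polynomials.

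The application to exponents follows Basu and Mohammad-Nezhad [15]. When $r>\operatorname{rank}R$, we also need a reduction to $O(r^2)$ variables that tolerates noise. For exact factorizations, such a reduction is due to Moitra [18].

**Theorem 4.** *There is an absolute constant $C'$ such that every unique NMF of order $p/q$, in lowest terms, has $p\le(2r)^{C'r^2}$. If $r=\operatorname{rank}R$, then $p\le2^{C'r^2}$.*

*Proof.* Suppose that $\mathcal S\subset\mathbb R^2$ is described by nonzero polynomials of degree at most $D$, and that

$$\psi(\delta)=\sup\{\epsilon:(\delta,\epsilon)\in\mathcal S\}\asymp\delta^{q/p}.$$

The points $(\delta,\psi(\delta))$ are boundary points of $\mathcal S$. Hence one of the polynomials vanishes on a sequence of them with $\delta\to0$. Two of its monomials, $\delta^a\epsilon^b$ and $\delta^{a'}\epsilon^{b'}$, must then have $a+bq/p=a'+b'q/p$. It follows that $p$ divides $b-b'\ne0$, so $p\le D$. It remains to find suitable sets $\mathcal S$.

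If $r=\operatorname{rank}R\ge2$, take the pairs $(\delta,\epsilon)$ for which there are matrices $A$, with zero diagonal, and $P$ such that

$$(I+A)P=I,\quad W(I+A)\ge-\delta,\quad PH\ge-\delta,\quad\epsilon^2\le\|A\|^2\le\rho^2.$$

Lemma 3 gives the required growth, and quantifier elimination gives $D=2^{O(r^2)}$. The case $r=\operatorname{rank}R=1$ is covered by Theorem 2.

In general, let $w_i,w_i'$ denote rows and $h_j,h_j'$ columns. The entries of $W'H'-R$ are the products $a_ib_j$, where

$$a_i=(w_i',w_i),\qquad b_j=\begin{pmatrix}h_j'\\-h_j\end{pmatrix}.$$

Consider the condition that some $T\in\mathbb R^{2r\times2r}$ satisfies

$$a_i\in[-1,1]^{2r}\,T\ \text{ for all }i,\qquad\|Tb_j\|_\infty\le\delta\ \text{ for all }j.\tag{9}$$

It implies $|a_ib_j|\le2r\delta$ for all $i,j$. Conversely, suppose all $|a_ib_j|\le\delta$. Among the $a_i$, choose a basis of their span with maximal volume, and pad it with zero rows to form $T$. Cramer's rule gives (9).

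Let $\mathcal S$ consist of the $(\delta,\epsilon)$ for which some normalized nonnegative pair satisfies (9) and $\epsilon\le\|z\|_\infty\le\rho$, with $\rho$ small and fixed. Lemma 1 gives the required growth.

Fix $T,\delta,\epsilon$, and choose the signed entry of $z$ that is to be at least $\epsilon$. The conditions then split into $n+m$ separate linear systems, each in at most $3r$ unknowns. Their coefficients are affine in $(T,\delta,\epsilon)$. By Farkas' lemma and Cramer's rule, solvability of each system is determined by the signs of minors of size at most $3r+1$. Thus $\mathcal S$ is the projection of a set in $4r^2+2$ variables described in degree at most $3r+1$. This gives $D=(2r)^{O(r^2)}$. ∎

**Corollary 2.** *Among unique NMFs with $r=\operatorname{rank}R$, the least $r$ at which a possible order $p/q$ occurs is $\Theta(\sqrt{\log2p})$. The same estimate holds if the order must be forced by the zero patterns alone.*

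*Proof.* Combine Theorems 3 and 4. ∎

## 7. Discussion

The slow rates are not a defect of least squares. If $\|W'H'-R\|\le\delta$, then $W'H'$ is both a noisy observation from $(W,H)$ and an exact observation from $(W',H')$. No estimator can tell these cases apart. Knowing that the values are random does not improve the order of the patterns in Theorem 3, since those patterns admit no exceptional values.

The results describe the limit $\delta\to0$, and the constants in $E(\delta)\asymp\delta^{1/\kappa}$ do depend on the values. The constant $C$ in Theorem 3 has not been optimized, and we have not found the smallest pattern that forces order two. For $r>\operatorname{rank}R$, we do not know whether the factor $\log 2r$ in the exponent of Theorem 4 is needed.

## 8. Conclusion

We have answered three questions about the convergence of a unique NMF under vanishing noise:

(i) the possible error exponents are $1$, $1/2$, and the rationals in $(0,1/3]$;

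(ii) each of them can be forced, together with uniqueness, by the positions of the zeros alone;

(iii) when the inner dimension equals the rank, the exponent $q/p$ first occurs at rank $\Theta(\sqrt{\log2p})$.

A certificate of uniqueness, even one valid for all values on a pattern, therefore does not certify an error proportional to the noise. In the full-rank case, infinitesimal rigidity is exactly what must be added.

## Appendix

*Proof of Lemma 1.* (a) Clearly $J=O(\|z\|)$. Choose $S$ that attains $J$ within a factor of two. The rank-one terms of $WH$ are distinct, so for small $z$ the permutation in $S$ is the identity. Normalization then gives $S=I+O(J)$, and hence $\|z\|=O(J)$.

(b) Let $\Omega(\delta)$ be the supremum of $J$ over nonnegative pairs with residual norm at most $\delta$. Such a pair is a minimizer for $V=W'H'$. Conversely, a minimizer for a $V$ with $\|V-R\|\le\delta$ has residual norm at most $2\delta$. Hence

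$$\Omega(\delta)\le E(\delta)\le\Omega(2\delta).$$

Since $E(\delta)\to0$, these pairs approach $(W,H)$ after permutation and normalization. By (a), for a small fixed $\rho$,

$$\Omega(\delta)\asymp\varphi(\delta):=\max\{\|z\|:z\in\mathcal K,\ \|z\|\le\rho,\ \|F(z)\|\le\delta\}.$$

The function $\varphi$ is semialgebraic and tends to zero. Scaling $H$ shows that $\delta=O(\varphi(\delta))$. Its Puiseux expansion therefore gives $\varphi(\delta)\asymp\delta^{1/\kappa}$ with $\kappa\ge1$ rational. The last assertion follows from the definition of $\varphi$. ∎

*Proof of Lemma 3.* Take a nonnegative pair within $\eta$ of $(W(I+A),(I+A)^{-1}H)$. Normalize it by a diagonal matrix $D=I+O(\|A\|+\eta)$. Then $\|z\|=O(\|A\|+\eta)$ and

$$W'D-W=W\big((I+A)D-I\big)+O(\eta).$$

The off-diagonal part of the matrix in parentheses is $AD$, and $W$ has full column rank. Thus $\|A\|=O(\|z\|+\eta)$, and Lemma 1(a) gives the last statement.

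Given $A$, take the positive parts of the two matrices in (2). Both $\eta$ and the residual are then $O(v(A))$, so $\|A\|^\kappa=O(v(A))$.

Conversely, let a nonnegative pair near $(W,H)$ have residual norm $\delta$. Put $Q=H(H')^+$, using the pseudoinverse. Then $W'=WQ+O(\delta)$. Also $W(QH'-H)=O(\delta)$, so $H'=Q^{-1}H+O(\delta)$. Rescale so that $Q=I+A$ has unit diagonal. Now $v(A)=O(\delta)$ and $J=O(\|A\|+\delta)$. Hence $\|A\|^\gamma=O(v(A))$ with $\gamma\ge1$ implies $J^\gamma=O(\delta)$, and the orders agree. The statement about the maximum follows from its Puiseux expansion, as in Lemma 1(b). ∎

*Proof of Lemma 5.* We first remove the marks from $W$ in a design with $\ell$ levels.

For $1\le\lambda<\ell$, add a *source* $o_\lambda$ that precedes exactly the old elements of level greater than $\lambda$. For each old element $j$, add a maximal *twin* $j^*$ in the same level as $j$. The predecessors of $j^*$ are those of $j$, including sources. Put the sources in a new bottom level, retaining the old level numbers in this proof. The new poset has size $2d+\ell-1$ and $\ell+1$ levels.

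Define the new patterns as follows.

- An old row is zero at the sources. At $j^*$ it is zero if it has a marked zero at $j$, and positive otherwise.
- An old column is positive at the sources and zero at the twins.
- For each old $j$, add a column $h^j$ with support $\{j,j^*\}$.
- For each old $j$ and each $\lambda$ less than its level, add a row $w^{\lambda,j}$. Its support consists of $o_\lambda$ and all old elements and twins of level at least $\lambda$, except $j$ and $j^*$.
- Add the principal rows and columns of the new poset.

Keep the marks in $H$ and erase those in $W$. Let hats denote the new unknowns and violation, and let $U$ be the restriction of $\hat U$ to the old elements. No chain between old elements passes through a new one. Therefore all old inequalities, and the marked equations for $H$, occur unchanged in the new system.

Let $\hat U$ be a solution. The supports of $w^{\lambda,j}$ and $h^j$ are disjoint. If $i$ is $o_\lambda$ or an old element of level $\lambda$, then $i$ is minimal in the support of $w^{\lambda,j}$. Hence $(w^{\lambda,j}\hat Q)_i=w^{\lambda,j}_i>0$, and (3) gives $(\hat Ph^j)_i=0$.

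As $\lambda$ varies, this covers every $i\prec j$. The other entries of $h^j$ are unchanged by $\hat P$. Thus $\hat Ph^j=h^j$, or equivalently

$$h^j_j\,\hat U_{\cdot j}+h^j_{j^*}\,\hat U_{\cdot j^*}=0.\tag{A.1}$$

Since $(\hat Ph^j)_j=h_j^j>0$, equation (3) also gives $(w\hat Q)_j=0$ for every row $w$ that vanishes at $j$ and $j^*$. This restores the marked equations for $W$. It also gives

$$w^{\lambda,j}\hat U_{\cdot j}=0.\tag{A.2}$$

Equation (A.2) determines $\hat U_{o_\lambda j}$, and (A.1) determines the twin columns. All new unknowns are therefore linear functions $g(U)$. Since $U$ solves the old system, $U=0$, and so $\hat U=0$.

Near zero, the same argument gives (A.1), (A.2), and the marked equations up to $O(\hat v)$. This is the second estimate required in Lemma 2.

For the first estimate, take $\hat U=(U,g(U))$ with $U$ small. Only the zeros of the patterns need checking. We have $\hat Ph^j=h^j$, and $w^{\lambda,j}\hat Q$ vanishes at $j$ and $j^*$. If an old row $w$ is zero at $j^*$, then (A.1) makes $(w\hat Q)_{j^*}$ a fixed multiple of the marked entry $(wQ)_j$, which is $O(v)$. Every other new zero stays zero for all $\hat U$: nothing in the support lies below it in the case of a row, or above it in the case of a column. Lemma 2 now shows that the orders agree.

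To remove the marks from $H$, transpose the factors, reverse the partial order, and repeat. Transposition replaces $U$ by $P^T-I$. This is a polynomial change of unknowns with a polynomial inverse, so it preserves the order. Starting with three levels, the final size is $2(2d+2)+3=4d+7$. ∎

*Proof of Lemma 6.* Level 1 consists of the rows of $X$, together with $2\Delta$ auxiliary elements $\alpha$ and a partner $\alpha'$ for each. Level 2 consists of the columns of $X$, which also index the rows of $Y$. Level 3 consists of the columns of $Y$ and $2\Delta$ auxiliary elements $\beta$. Every element precedes all elements of higher levels. Include the principal rows and columns, which impose nothing near zero. In block notation,

$$P_{12}=-U_{12},\qquad P_{23}=-U_{23},\qquad P_{13}=U_{12}U_{23}-U_{13}.$$

Let $\mathcal T$ be a nonempty set of elements in levels below that of $j$. Take a row whose support consists of $\mathcal T$ and all elements other than $j$ in the level of $j$ or higher. This row imposes

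$$\sum_{i\in\mathcal T}w_iU_{ij}\ge0,$$

with equality if its zero at $j$ is marked. Its other zeros impose at most that nonnegative combinations of entries of $U_{12}$ are nonnegative. Dually, a column can impose $\sum_{j\in\mathcal T}h_jP_{ij}\ge0$ or equality, with side conditions that follow from $P_{23}\ge0$.

First impose $U_{12}\ge0$ and $P_{23}\ge0$ entrywise in this way. All side conditions are then redundant, and their violations are bounded by a constant times the violations of these sign conditions. The inequalities at positive entries hold near zero, and elsewhere they can only remove solutions.

Identify $X$ with its block of $U_{12}$ and $Y$ with its block of $-U_{23}$. Use one-term equations to impose the conditions of type 1. Also set to zero every entry of $U$ outside $X$, $Y$, and the auxiliary cells chosen below. Then $[X,\ XY]$ is a block of $-P$, and $P=-U$ at the auxiliary cells.

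A condition $b\le0$ is a one-term inequality for $P$. For a condition $b\le ca$ in row $i$, choose an unused cell $(i,\beta)$ and impose

$$-c_1a+c_2P_{i\beta}=0,\qquad-c_3b+c_4P_{i\beta}\ge0.$$

Here $c_1,\dots,c_4$ are positive values from the pattern.

For a link between $X_{il}$ and $Y_{l'j}$, choose unused cells $(i,\beta)$, $(\alpha,\beta)$, $(\alpha,j)$, and $(\alpha',j)$. Impose two-term equations between consecutive members of

$$U_{il},\quad U_{i\beta},\quad U_{\alpha\beta},\quad U_{\alpha j},\quad U_{\alpha'j},\quad U_{l'j}.$$

These use, in order, row $i$ of $P$, column $\beta$ of $U$, row $\alpha$ of $P$, and twice column $j$ of $U$. Each equation makes one member a negative multiple of the previous one. Five sign changes give $X_{il}=cY_{l'j}$ with $c>0$.

The cells can be chosen greedily. At each stage, more than $\Delta$ elements $\beta$ are free in row $i$. More than $\Delta$ elements $\alpha$, with their partners, are free in column $j$. Fewer than $\Delta^2$ cells $(\alpha,\beta)$ have been used, so a suitable pair remains.

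The equations determine every auxiliary cell as a polynomial in $X$ and $Y$ that vanishes at zero. Eliminating the cells and the zero entries leaves the scheme with some positive constants. Hence zero is the only solution, and Lemma 2 gives the order. The design has size at most $9\Delta$ and uses $O(\Delta^2)$ rows and columns. ∎
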